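\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{User-level Private RLHF at the Non-private Label Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning with Human Feedback (RLHF), each of $n$ annotators supplies many preference labels, so privacy has to be guaranteed per annotator. Existing algorithms pay for this with a factor that grows with the reward model. For linear rewards in dimension $d$, they reach the non-private error only when $n\gtrsim d/\eps^2$, and on a fixed dataset this is unavoidable. We show that the dependence on the model disappears when the curator controls how labels are collected. Our protocol, Audit-RLHF, occasionally repeats a question to measure disagreement and releases lightly randomized answers of secretly chosen annotators. It is $(\eps,\delta)$ user-level private for arbitrary preferences, provided that an answer does not depend on earlier questions. In the Bradley--Terry--Luce model with bounded rewards and $m$ questions per annotator, it runs \emph{any} non-private algorithm, offline or online, on $\widetilde\Omega(m\min\{n,n^2\eps^2\})$ labels and leaves its output distribution essentially unchanged. Thus $\widetilde O(1/\eps^2)$ annotators give user-level privacy at a constant-factor cost in labels, for every reward and policy class. We prove that this number of labels is optimal up to logarithms, also when annotators disagree. We further prove that a dimension-free guarantee is impossible if the questions are drawn independently or if the annotators have memory.
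\end{abstract}

\section{Introduction}

Language models are aligned by asking people which of two responses they prefer and training on their answers. These answers can reveal opinions and personal circumstances. Differential privacy (DP) limits what the trained model discloses about them. Since one annotator typically labels many comparisons, the relevant notion is \emph{user-level} label DP, which protects all of that person's labels at once.

Zhang et al.~\cite{source} began the theoretical study of this problem. They consider $n$ annotators with $m$ labels each, and a linear reward in dimension $d$. They find that randomized response (RR) has error $O(d\sqrt m/(\sqrt n\eps))$, which grows with $m$. Their gradient method AUP-RLHF has error
\[
\widetilde O\Big(\frac{d}{\sqrt{nm}}+\frac{d^{3/2}}{n\sqrt m\,\eps}\Big),
\]
and the privacy term of their lower bound is smaller by a factor of $d$.

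Two obstacles remain. First, the privacy term dominates unless $n\gtrsim d/\eps^2$, however large $m$ is, and RLHF typically has far fewer annotators than parameters. Second, leaving RR means giving up its main attraction. RR produces private \emph{labels}, on which any model can be trained by any method, whereas the guarantee for AUP-RLHF concerns one optimizer and a strongly convex loss. This leads to the following question: can a number of annotators that does not depend on the model supply user-level private labels that are as useful as non-private ones?

We show that they can. The key is that preference data are commissioned, so the curator decides who is asked what. Suppose each label comes from a secretly chosen annotator. An annotator whose preference probability differs from the others' by $\Delta$ then moves the law of the label by only $\Delta/n$. The annotator's total privacy loss is therefore governed by the sum of these squared differences. The curator cannot see the differences and can afford only a constant number of questions per label. We show that rare repeated questions, with a heavy-tailed number of repetitions, still track the sum well enough to enforce worst-case privacy. Our contributions are as follows.

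\begin{enumerate}
\item We give an efficient black-box reduction from user-level private RLHF to non-private RLHF (Theorem~\ref{thm:blackbox}). Any algorithm can be run privately on $\widetilde\Omega(m\min\{n,n^2\eps^2\})$ adaptively chosen comparisons, and its output changes by at most $2\delta$ in total variation. No linearity, convexity, coverage or complexity assumption is needed.

\item We determine how many labels can be released privately when annotators have root mean square disagreement $\tau$. Up to logarithms, the answer is
\[
\min\Big\{nm,\ \frac{n^2\eps^2}{\tau^2+1/m}\Big\}
\]
(Theorems~\ref{thm:privacy} and~\ref{thm:utility}, Corollary~\ref{cor:optimal}). For linear rewards we obtain the minimax error $\widetilde\Theta\big(d/\sqrt{nm}+d/(n\sqrt m\eps)\big)$. Its privacy term is smaller by a factor $\sqrt d$ than that of every fixed-dataset algorithm.

\item We show that the way labels are collected is essential (Theorem~\ref{thm:restricted}). With a fixed dataset, with independently drawn questions, or with annotators who have memory, the number of annotators must grow polynomially with $d$. Table~\ref{tab} summarizes these results.
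\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Privacy term & Annotators for the non-private rate & Reference\\
\midrule
Fixed dataset & $d^{3/2}/(n\sqrt m\eps)$ & $d/\eps^2$ & \cite{source}, Thm.~\ref{thm:restricted}(a)\\
Independent questions & $\ge d^{5/4}/(n\sqrt m\eps)$ & $\ge\sqrt d/\eps^2$ & Thm.~\ref{thm:restricted}(b)\\
Annotators with memory & $\ge d^{5/4}/(n\sqrt{m\eps})$ & $\ge\sqrt d/\eps$ & Thm.~\ref{thm:restricted}(c)\\
Audit-RLHF (optimal) & $d/(n\sqrt m\eps)$ & $1/\eps^2$ & Cor.~\ref{cor:linear}, Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Estimating a linear reward, with logarithmic factors omitted.}\label{tab}
\end{table}

\section{Related Work}

\noindent\textbf{User-level DP learning.}
Levy et al.~\cite{levy} and Asi and Liu~\cite{asi} exploit the concentration of a user's average gradient. General reductions are also known. In~\cite{gkm,bun}, $O(\log(1/\delta)/\eps)$ users suffice, but each must hold more data than is needed to solve the problem alone. Ghazi et al.~\cite{ghazi} handle small $m$ by an inefficient transformation, which starts from an item-level \emph{private} algorithm with privacy parameter about $\eps^2/\sqrt m$. All of these work on a fixed dataset. There, the score attack of Cai, Wang and Zhang~\cite{score}, extended to user-level regression in~\cite{shuffle}, forces a dimension-dependent cost. Theorem~\ref{thm:restricted}(a) is a routine adaptation of that attack to label privacy, included for comparison.

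\medskip\noindent\textbf{Privacy in RLHF.}
Chowdhury, Zhou and Natarajan~\cite{chowdhury} study reward estimation under item-level label DP, and Cho and Sun~\cite{cho} study policy suboptimality with a privately learned reward model. The user-level problem is from~\cite{source}. To our knowledge, no earlier result reaches the non-private label complexity with a number of users independent of the model.

\medskip\noindent\textbf{Private prediction.}
Answering with a random member of an ensemble goes back to Dwork and Feldman~\cite{df}. Bassily, Thakkar and Thakurta~\cite{btt} charge only for queries on which an ensemble disagrees. Closest to our release step are SubMix~\cite{submix} and PMixED~\cite{pmixed}, which sample from a mixture of teachers and control each teacher's effect on it in R\'enyi divergence. They evaluate every teacher's output distribution at every query. Here the distributions are unknown, and we use $O(1)$ sampled bits per query on average from the whole ensemble.

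Our weights and the common-neighbor argument adapt FriendlyCore~\cite{friendly} and the outlier removal of~\cite{asi}. The law of the audit length is a version of Levin's work investment strategy from property testing~\cite{goldreich}. The removal of label noise in Theorem~\ref{thm:blackbox} is a simple approximate Bernoulli factory~\cite{keane}.

\section{Preliminaries}

Throughout, $0<\eps\le1$, $0<\delta<1$, and
\[
L=\ln(100nm/\delta).
\]
The letters $c,C$, with or without subscripts, denote positive absolute constants.

\subsection{RLHF}

A \emph{comparison} $x=(s,a^0,a^1)\in\mathcal X$ consists of a prompt and two responses. Annotator $i$ has a \emph{response function} $p_i:\mathcal X\to[0,1]$. Asking $i$ about $x$ returns a fresh $\Ber(p_i(x))$ label. We call $(p_1,\dots,p_n)$ a \emph{profile}. In the Bradley--Terry--Luce (BTL) model used in~\cite{source}, every annotator has
\[
p_i(x)=\sigma\big(r(s,a^1)-r(s,a^0)\big),\qquad \sigma(z)=1/(1+e^{-z}),
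\]
for an unknown reward $r$.

In the \emph{linear} model we identify a comparison with its feature difference $x\in\mathbb R^d$, and $p_i(x)=\sigma(\ip\theta x)$. We normalize $\|x\|\le1$ and $\|\theta\|\le1$. The error of an estimator is $R=\sup_{\|\theta\|\le1}(\E_\theta\|\hat\theta-\theta\|^2)^{1/2}$.

A \emph{learner} is any randomized algorithm that submits comparisons one at a time and receives a label for each. It may choose comparisons using earlier labels. Its output may include the entire interaction.

\subsection{Differential Privacy}

\begin{definition}[Protocol]
A protocol is a randomized procedure, run by a trusted curator, that adaptively asks each annotator at most $m$ questions and publishes an output.
\end{definition}

\begin{definition}[User-level privacy]\label{def:dp}
A protocol $\mathcal M$ is $(\eps,\delta)$ user-level private if
\[
\Pr[\mathcal M(P)\in O]\le e^\eps\Pr[\mathcal M(P')\in O]+\delta
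\]
for every event $O$ and all profiles $P,P'$ that differ in one annotator.
\end{definition}

The response functions in Definition~\ref{def:dp} are arbitrary. They may be deterministic, and they need not follow the BTL model or resemble each other.

\begin{remark}[Relation to user-level label DP]\label{rem:def}
Let $\mathcal X$ be a finite public pool, and let user $i$ hold labels $y_i(x,k)$ for $M$ copies $k\in[M]$ of each comparison. Copies can be thought of as presentations with the same reward difference. Answer each question by reading a uniformly random copy. This runs the protocol on $p_i(x)=M^{-1}\sum_ky_i(x,k)$. So for every $M$, Definition~\ref{def:dp} implies user-level label DP on this dataset, exactly as defined in~\cite{source}. If the dataset follows the BTL model, the answers are independent BTL labels until some entry is read twice, which has probability at most $nm^2/M$.

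Conversely, a user-level label DP mechanism that reads at most $m$ labels per user gives a private protocol: fill in each entry with an answer when it is first read. The difference from~\cite{source} is therefore that $m$ counts the labels that are \emph{collected}, and the curator chooses them secretly from a larger set of possible labels.
\end{remark}

\section{Sub-optimality of Passive Label Collection}

We first show what cannot be achieved. These bounds motivate the design in Section~\ref{sec:main}.

\subsection{Three Settings with a Dimension-dependent Cost}

\begin{theorem}\label{thm:restricted}
Consider the linear model, and let $\delta\le\eps/(nm)$.
\begin{enumerate}
\item[(a)] \emph{Fixed dataset.} Each annotator labels $m\ge d$ independent comparisons, uniform on the unit sphere. If $\hat\theta$ is $(\eps,\delta)$ user-level label DP for every realization of the comparisons, then
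\[
R\ge c\min\Big\{1,\frac{d^{3/2}}{n\sqrt m\,\eps}\Big\}.
\]
\item[(b)] \emph{Independent questions.} Each annotator labels $m\ge\sqrt d$ such comparisons, which are now secret coins of the protocol. If $\hat\theta$ satisfies Definition~\ref{def:dp}, then
\[
R\ge c\min\Big\{1,\frac{d^{5/4}}{n\sqrt m\,\eps\ln(ed/\eps)}\Big\}.
\]
\item[(c)] \emph{Memory.} Let $\mathcal X=\{e_1,\dots,e_d\}$, and let questions be chosen adaptively and secretly. Suppose an annotator is described by an array listing the answer given the $k$th time that $e_j$ is asked, for $j\le d$ and $k\le m$. If $\hat\theta$ is $(\eps,\delta)$-DP under a change of one array, then
\[
R\ge c\min\Big\{1,\frac{d^{5/4}}{n\sqrt{m\eps}}\Big\}.
\]
\end{enumerate}
\end{theorem}

By (a), AUP-RLHF is already optimal up to logarithms on a fixed dataset with $m\ge d$. Any substantial improvement must come from how the labels are collected.

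\subsection{Lower Bound for All Protocols}

\begin{theorem}\label{thm:lower}
Consider the linear model with any set $\mathcal X$ in the unit ball, and let $\delta\le\eps/(nm)$. Every $(\eps,\delta)$ user-level private protocol satisfies
\[
R\ge c\min\Big\{1,\ \frac d{\sqrt{nm}}+\frac{d}{n\sqrt m\,\eps\ln(e/\eps)}\Big\}.
\]
\end{theorem}

The usual score attack does not apply here, because an attacker does not know which answers were collected. We instead perturb one annotator's response function. The expected correlation between the output and the perturbation is a polynomial in the size of the perturbation. Privacy bounds this polynomial on a real interval, and the question budget bounds it on a complex disc. Together these bound its derivative at zero.

\section{Main Method}\label{sec:main}

Audit-RLHF (Algorithm~\ref{alg}) stands between the annotators and an arbitrary learner. Its parameters are the number $N$ of labels, a flip probability $\lambda\in(0,1/4]$, and a tolerated disagreement $\tau\in[0,1]$. We assume
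\begin{equation}\label{eq:cond}
m\ge8L,\qquad n\ge\frac{C_0L^2}{\lambda\eps},\qquad
1\le N\le c_0\min\Big\{nm,\ \frac{\lambda n^2\eps^2}{L(\tau^2+L^3/m)}\Big\},
\end{equation}
where $C_0$ is sufficiently large and $c_0$ is sufficiently small.

\begin{algorithm}[h]
\caption{Audit-RLHF}\label{alg}
\begin{algorithmic}[1]
\State Set $K=\min\{N,\lfloor m/(6L)\rfloor\}$ and $H=2K\tau^2/L+3L$.
\State Set $S_{ij}=0$ for all $i,j\in[n]$, and draw $\zeta_0\sim\Lap(20/\eps)$.
\For{$t=1,\dots,N$}
\State Receive a comparison $x_t$ from the learner.
\State Set $w_i=\big(1-\frac4n\,\#\{j:S_{ij}\ge H\}\big)_+$ and $W=\sum_iw_i$. \Comment{Weights}
\State Draw $\zeta_t\sim\Lap(40/\eps)$. If $W+\zeta_t<3n/4+\zeta_0$, halt. \Comment{Test}
\State Secretly draw $i$ with probability $w_i/W$ (uniformly if $W=0$).
\State Ask $i$ about $x_t$, flip the answer with probability $\lambda$, and publish it as $y_t$. \Comment{Release}
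\State Draw $k_t\in\{0,\dots,K\}$ with $\Pr[k_t\ge k]=K/(Nk)$ for $1\le k\le K$. \Comment{Audit}
\State Ask every annotator $i$ about $x_t$ another $k_t$ times, and let $a_i$ count the ones.
\State Add $1$ to $S_{ij}$ for every pair with $|a_i-a_j|>3\sqrt{Lk_t}$.
\EndFor
\Statex \textbf{Budget guard:} halt instead of asking anyone an $(m+1)$st question.
\end{algorithmic}
\end{algorithm}

We call an increment of $S_{ij}$ a \emph{strike}, and say that $i$ and $j$ are \emph{in conflict} once $S_{ij}\ge H$. Detecting a difference $\Delta$ between two annotators takes about $1/\Delta^2$ repetitions. Since $\Pr[k_t\ge k]\propto1/k$, a strike occurs with probability proportional to $\Delta^2$ at every detectable scale. This is also how the difference enters the privacy loss. Covering all scales costs only a logarithmic factor, and the expected number of rounds with an audit is $K$. The computation takes $O(n)$ time per label and $O(n^2)$ time per audit, besides reading the answers.

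\begin{theorem}[Privacy]\label{thm:privacy}
Under \eqref{eq:cond}, for every learner, the full interaction between the learner and Algorithm~\ref{alg} is $(\eps,\delta)$ user-level private.
\end{theorem}

For utility, define the \emph{ideal run} of a learner as follows. Each $y_t$ is the answer of a fresh uniformly random annotator, flipped with probability $\lambda$, and there is no halting.

\begin{theorem}[Utility]\label{thm:utility}
Assume \eqref{eq:cond}. Suppose that in the ideal run, with probability at least $1-\beta$,
\[
\frac1N\sum_{t=1}^N\big(p_i(x_t)-p_j(x_t)\big)^2\le\tau^2\qquad\text{for all }i,j.
\]
Then the learner's interaction with Algorithm~\ref{alg} is within total variation distance $\beta+\delta$ of the ideal run.
\end{theorem}

Thus RR with a \emph{constant} flip probability gives user-level privacy once annotators are audited and hidden. By comparison, user-level RR in~\cite{source} flips with probability $1/2-\Theta(\eps/m)$. In the BTL model even the remaining noise can be removed, which gives our main result.

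\begin{theorem}[Black-box reduction]\label{thm:blackbox}
Let $0<\gamma\le1/2$, $m\ge8L$ and $n\ge CL^3/(\gamma\eps)$. Let $\mathcal A$ be any learner that uses at most
\[
N_0=c\,m\min\Big\{n,\ \frac{\gamma n^2\eps^2}{L^5}\Big\}
\]
labels. There is an $(\eps,\delta)$ user-level private protocol that calls $\mathcal A$ once and has the following property. If all annotators share a response function $p:\mathcal X\to[\gamma,1-\gamma]$, its output is within total variation distance $2\delta$ of the output of $\mathcal A$ on clean $\Ber(p(x))$ labels.
\end{theorem}

\begin{remark}
If reward differences are bounded by $B$, we may take $\gamma=\sigma(-B)$. Once $n\ge CL^5/(\gamma\eps^2)$, the learner receives a constant fraction of the total budget of $nm$ labels. Every high-probability guarantee for a non-private method then holds under user-level privacy, with $2\delta$ added to its failure probability. This covers reward estimation and policy optimization over arbitrary classes, direct preference optimization, and online or active methods. The learner does not have to be trusted.
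\end{remark}

\begin{corollary}\label{cor:linear}
Consider the linear model. Let $\mu$ be a known distribution on $\mathcal X$ with $\E_\mu xx^\top\succeq\kappa I$. If $\delta\le1/(nm)$, $m\ge8L$ and $n\ge CL^2/\eps$, there is an $(\eps,\delta)$ user-level private protocol with
\[
R\le\frac C\kappa\Big(\frac1{\sqrt{nm}}+\frac{L^2}{n\sqrt m\,\eps}\Big).
\]
\end{corollary}

The uniform distributions on the sphere and on $\{e_1,\dots,e_d\}$ both have $\kappa=1/d$. For them, Corollary~\ref{cor:linear} matches Theorem~\ref{thm:lower} up to logarithms. The bound on $N$ in \eqref{eq:cond} is also tight up to logarithms.

\begin{corollary}\label{cor:optimal}
Let $n\ge1/\eps$ and $\delta\le c\eps/(nm)$. If an $(\eps,\delta)$ user-level private protocol satisfies the conclusion of Theorem~\ref{thm:utility} with $\lambda=1/4$ and given $N,\tau$, then
\[
N\le C\min\Big\{nm,\ \frac{n^2\eps^2\ln^2(e/\eps)}{\tau^2+1/m}\Big\}.
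\]
\end{corollary}

\section{Conclusion}

The dimension-dependent cost of user-level privacy in RLHF comes from fixing the dataset in advance. A curator who hides the source of each label and occasionally repeats a question can remove this cost for all learners at once. The number of labels that can be released is then determined, up to logarithms, by $n$, $m$, $\eps$ and the disagreement among annotators.

\section{Limitations}

Privacy requires a trusted curator and answers that do not depend on earlier questions. Utility additionally requires that annotators agree in their answer \emph{probabilities}. Both assumptions about annotators hold in the BTL model. With human annotators, repetitions would have to be distinct presentations, as in Remark~\ref{rem:def}, and order effects would have to be negligible. Theorem~\ref{thm:restricted} shows that assumptions of this kind are needed, though we do not claim that parts (b) and (c) are tight. We treat only binary labels. The constants and logarithms are not optimized, and we make no empirical claims.

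\appendix
\section{Omitted Proofs}

We use Ville's inequality several times: a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$. We take $c_0\le1/16$ and recall that $e^{-L}=\delta/(100nm)$. The \emph{unguarded} protocol is Algorithm~\ref{alg} without its budget guard.

\subsection{Proof of Theorem~\ref{thm:privacy}}

Write $\Delta_{ij}(x)=p_i(x)-p_j(x)$ and $D_{ij}(t)=\sum_{u\le t}\Delta_{ij}(x_u)^2$. Let $S_{ij}(t)$ be the number of strikes after round $t$, and set
\[
V=104N\tau^2+312L^2N/K.
\]
Since $N/K\le\max\{1,12LN/m\}$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:V}
V\le4000\big(N(\tau^2+L^3/m)+L^2\big)\le4000\,(c_0+C_0^{-2})\,\frac{\lambda n^2\eps^2}{L}.
\end{equation}

\begin{lemma}[Strikes track disagreement]\label{lem:audit}
Consider any process of at most $N$ rounds in which at most $n+1$ annotators are audited as in Algorithm~\ref{alg}, and $x_t$ is determined before the $t$th audit. With probability at least $1-\delta/100$, the following hold for all pairs $i,j$ and all completed rounds $t$:
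\begin{enumerate}
\item[(i)] if $D_{ij}(t)\le N\tau^2$, then $S_{ij}(t)<H$;
\item[(ii)] if $S_{ij}(t)<H$, then $D_{ij}(t)\le V$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $|a_i-k_tp_i(x_t)|\le\sqrt{Lk_t}$ for all annotators and rounds, except with probability $2(n+1)Ne^{-2L}$. Fix a pair and write $\Delta=\Delta_{ij}(x_t)$. On this event, the indicator of a strike in round $t$ lies between
\[
X_t^-=\mathbf 1\{k_t\Delta^2>25L\}\qquad\text{and}\qquad X_t^+=\mathbf 1\{k_t\Delta^2>L\}.
\]
Let $\mu_t^\pm$ be their conditional means given the past and $x_t$. We have $\Pr[k_t>z]=K/(N(\lfloor z\rfloor+1))$ for $0\le z<K$, and this probability is zero for $z\ge K$. Therefore
\[
\mu_t^+\le\frac{K\Delta^2}{NL},\qquad \mu_t^-\ge\frac{K\Delta^2}{26NL}-\frac1N.
\]
For the second bound, the right side is negative if $\Delta^2\le25L/K$. Otherwise we use $\lfloor25L/\Delta^2\rfloor+1\le26L/\Delta^2$.

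For adapted indicators $X_t$ with conditional means $\mu_t$, both $\exp\sum_{u\le t}(X_u-2\mu_u)$ and $\exp\sum_{u\le t}(\mu_u/2-X_u)$ are supermartingales. So outside a further event of probability $2e^{-2L}$, for all $t$,
\[
\frac{KD_{ij}(t)}{52NL}-3L\ \le\ S_{ij}(t)\ \le\ \frac{2KD_{ij}(t)}{NL}+2L.
\]
The upper bound gives (i). The lower bound gives (ii), because $52NL(H+3L)/K=V$. After a union bound over pairs, the total failure probability is at most $6n^2me^{-2L}\le\delta/100$.
\end{proof}

\begin{lemma}[Test and budget]\label{lem:budget}
For every profile and learner, the unguarded protocol has these properties.
\begin{enumerate}
\item[(i)] Except with probability $\delta/100$, every round with $W=n$ passes the test, and every round that passes has $W\ge n/2$.
\item[(ii)] Except with probability $3\delta/100$, nobody is asked more than $m$ questions.
\end{enumerate}
\end{lemma}

\begin{proof}
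Except with probability $(N+1)e^{-2L}\le\delta/100$, we have $|\zeta_t|\le80L/\eps\le n/8$ for all $t\ge0$. This gives (i).

Next, $\E k_t\le(K/N)(1+\ln K)\le KL/N$. Using $e^z\le1+2z$ on $[0,1]$, we get $\E e^{k_t/K}\le e^{2L/N}$. Hence $\sum_tk_t\le3KL\le m/2$, except with probability $e^{-L}$.

Let $Y_i$ count the rounds with $W\ge n/2$ in which $i$ is drawn for the release. Each round contributes with conditional probability at most $2/n$, so $\E e^{Y_i}\le e^{2(e-1)N/n}\le e^{m/4}$. Thus $\Pr[Y_i>m/2]\le e^{-m/4}\le e^{-2L}$. A union bound, together with (i), gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
We may fix the learner's coins. Let $P$ consist of annotators $1,2,\dots,n$, and let $P'$ consist of $1',2,\dots,n$. We first analyze the unguarded protocol.

\medskip\noindent\emph{Step 1: a common transcript.}
In both runs, audit all of $U=\{1,1',2,\dots,n\}$. The absent annotator is simulated and has no effect on the run. The \emph{extended transcript} records the test outcomes, the published labels, the audit lengths, and the counts $a_i$ for all $i\in U$. It takes finitely many values and determines the learner's view.

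The extended transcript before round $t$ determines the weights $w,w'$ that the two profiles would use. It therefore determines their sums $W_t,W_t'$ and the probabilities $q_t,q_t'\in[\lambda,1-\lambda]$ of publishing a $1$. For $j\ge2$, the numbers of conflicts of $j$ in the two profiles differ by at most one. Hence
\[
|w_j-w_j'|\le4/n\quad(j\ge2),\qquad |W_t-W_t'|\le5.
\]

The probability of an extended transcript is a product of three terms. The first comes from the audits and is the same under both profiles. The second is the probability of the test outcomes given the sequence $(W_t)$, or $(W_t')$. The test is the AboveThreshold mechanism for sensitivity $5$ and privacy parameter $\eps/2$. So this term changes by a factor of at most $e^{\eps/2}$ when each $W_t$ changes by at most $5$ \cite[Theorem 3.23]{dr}. The third term comes from the labels. The log-likelihood ratio of $P$ to $P'$ is therefore at most
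\begin{equation}\label{eq:llr}
\frac\eps2+\sum_t\ell_t,\qquad \ell_t=\ln\frac{\Ber(q_t)(y_t)}{\Ber(q_t')(y_t)},
\end{equation}
where the sum is over rounds that publish a label.

\medskip\noindent\emph{Step 2: bounding $\sum_t(q_t-q_t')^2$.}
Work under $P$, on the events of Lemma~\ref{lem:audit} for $U$ and of Lemma~\ref{lem:budget}(i). Call $i\in U$ \emph{alive} in round $t$ if it has positive weight in at least one profile. An alive annotator has fewer than $n/4$ conflicts within $\{2,\dots,n\}$. So if $i$ and $j$ are alive, some $h\in\{2,\dots,n\}$ is in conflict with neither. Lemma~\ref{lem:audit}(ii) then gives
\[
D_{ij}(t-1)\le2D_{ih}(t-1)+2D_{hj}(t-1)\le4V.
\]
Applying this in the last round in which both are alive, we obtain
\begin{equation}\label{eq:pair}
\sum_t\mathbf 1\{i,j\text{ alive in round }t\}\,\Delta_{ij}(x_t)^2\le4V+1\le5V.
\end{equation}

Consider any round with $W_t\ge n/2$, so that $W_t'\ge n/3$. View $\omega=w/W_t$ and $\omega'=w'/W_t'$ as distributions on $U$, and put $b=\omega-\omega'$. For $j\ge2$,
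\[
|b_j|\le\frac{|w_j-w_j'|}{W_t}+\frac{|W_t-W_t'|}{W_tW_t'}\le\frac{38}{n^2}.
\]
So $|b_i|\le\bar b_i$ for all $i\in U$, where $\bar b_1=\bar b_{1'}=3/n$ and $\bar b_j=38/n^2$ for $j\ge2$. Since $\sum_i\bar b_i\le44/n$,
\begin{equation}\label{eq:step}
|q_t-q_t'|\le44/n\qquad\text{whenever }W_t\ge n/2.
\end{equation}

Because $\sum_ib_i=0$, we can write $q_t-q_t'=(1-2\lambda)\sum_{i\in U}\sum_{j\in[n]}b_i\omega_j\Delta_{ij}(x_t)$. Both $b$ and $\omega$ are supported on alive annotators, and $\omega_j\le2/n$. By Cauchy--Schwarz,
\[
(q_t-q_t')^2\le\frac{44}n\sum_{i\in U}\sum_{j\in[n]}\bar b_i\,\frac2n\,\mathbf 1\{i,j\text{ alive}\}\,\Delta_{ij}(x_t)^2.
\]
Summing over rounds and using \eqref{eq:pair} gives
\begin{equation}\label{eq:quad}
\sum_t(q_t-q_t')^2\le2\cdot10^4\,V/n^2.
\end{equation}

\medskip\noindent\emph{Step 3: concentration of the privacy loss.}
Let $\alpha=4L/\eps$. In a round with $W_t\ge n/2$, put $z=e^{\ell_t}-1$. By \eqref{eq:step}, $|z|\le44/(n\lambda)$, so $(\alpha+1)|z|\le1$ by \eqref{eq:cond}. Under $\Ber(q_t')$, the variable $z$ has mean zero and second moment at most $2(q_t-q_t')^2/\lambda$. Therefore
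\[
\E_{q_t}e^{\alpha\ell_t}=\E_{q_t'}(1+z)^{\alpha+1}\le\E_{q_t'}e^{(\alpha+1)z}\le1+(\alpha+1)^2\,\E_{q_t'}z^2\le e^{8\alpha^2(q_t-q_t')^2/\lambda}.
\]
It follows that $\exp\sum_t\big(\alpha\ell_t-8\alpha^2(q_t-q_t')^2/\lambda\big)$, with the sum restricted to publishing rounds with $W_t\ge n/2$, is a supermartingale under $P$. It stays below $e^L$ except with probability $\delta/100$. Intersecting with the events of Step 2, we find that except with probability $3\delta/100$,
\[
\sum_t\ell_t\le\frac L\alpha+\frac{8\alpha}\lambda\cdot\frac{2\cdot10^4\,V}{n^2}\le\frac\eps2.
\]
The last inequality holds by \eqref{eq:V} when $c_0$ and $1/C_0$ are small enough.

By \eqref{eq:llr}, the likelihood ratio exceeds $e^\eps$ with $P$-probability at most $3\delta/100$. So the unguarded protocol is $(\eps,3\delta/100)$ private. By Lemma~\ref{lem:budget}(ii), the guard changes the output law of each profile by at most $3\delta/100$ in total variation. The final additive parameter is at most $(2+e^\eps)\cdot3\delta/100\le\delta$.
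\end{proof}

\subsection{Proof of Theorem~\ref{thm:utility}}

\begin{proof}
Add audits to the ideal run, without letting them affect it. The unguarded protocol can be coupled with this process so that the two agree until a conflict appears or the test fails. By the hypothesis and Lemma~\ref{lem:audit}(i), a conflict appears in the ideal run with probability at most $\beta+\delta/100$. Before any conflict we have $W=n$, so by Lemma~\ref{lem:budget}(i) the test fails with probability at most $\delta/100$. The guard adds at most $3\delta/100$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blackbox}}

\begin{proof}
Run Algorithm~\ref{alg} with $\tau=0$, $\lambda=\gamma/(2L)$, and the largest $N$ allowed by \eqref{eq:cond}. For suitable $c$ and $C$, the hypotheses imply \eqref{eq:cond}, $N\ge10N_0$ and $\gamma N\ge4L$. Put $\rho=\lambda/(1-2\lambda)\le\gamma/L$.

When $\mathcal A$ submits $x$, request a label $y$ for $x$. Then keep requesting labels for $x$ until $y$ appears again, and let $G$ be the number of opposite labels seen. Give $\mathcal A$ the label $1-y$ with probability $\min\{1,\rho G\}$, and the label $y$ otherwise. Abort if the algorithm halts or the $N$ labels run out. This wrapper is itself a learner, so Theorem~\ref{thm:privacy} gives privacy.

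For utility, first suppose there is an unlimited supply of ideal labels. For a comparison with $p(x)=p$, their mean is $q=\lambda+(1-2\lambda)p\in[\gamma,1-\gamma]$. Write $v_1=q$ and $v_0=1-q$. Given $y$, we have $\Pr[G\ge k]=(1-v_y)^k$ and $\E G=(1-v_y)/v_y$. With $\rho G$ in place of $\min\{1,\rho G\}$, the expression for the probability of returning $1$ would be
\[
q-\rho(1-q)+\rho q=q+\lambda(2p-1)=p.
\]
Taking the minimum changes this by the difference of two nonnegative terms, one for each $y$. Each term is at most
\[
v_y\,\rho\,\E\big[(G-\lfloor1/\rho\rfloor)_+\mid y\big]=\rho(1-v_y)^{\lfloor1/\rho\rfloor+1}\le e^{-\gamma/\rho}\le e^{-L}.
\]
So the run of $\mathcal A$ is within $N_0e^{-L}\le\delta/100$ of its run on clean labels.

One call uses $G+2$ labels. With $s=\gamma/2$,
\[
\E e^{s(G+1)}=\sum_y\frac{v_y^2}{e^{-s}-1+v_y}\le\sum_y\frac{v_y^2}{v_y-s}\le1+4s.
\]
Hence $\E e^{s(G+2)}\le e^{5s}$ conditionally on all earlier calls. More than $N$ labels are needed with probability at most $e^{5sN_0-sN}\le e^{-\gamma N/4}\le e^{-L}$. Theorem~\ref{thm:utility} with $\beta=0$ adds $\delta$, and the total is at most $2\delta$.
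\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:linear} and~\ref{cor:optimal}}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Take $\tau=0$, $\lambda=1/4$ and $N\asymp m\min\{n,n^2\eps^2/L^4\}$. The learner draws $x_t\sim\mu$ independently. Let
\[
v(\theta)=\E_\mu\big[(2\sigma(\ip\theta x)-1)x\big],\qquad \hat v=\frac2N\sum_{t=1}^N(2y_t-1)x_t,
\]
and let $\hat\theta$ minimize $\|v(\cdot)-\hat v\|$ over the unit ball. Output $0$ if the algorithm halts.

In the ideal run, $\hat v$ is unbiased and $\E\|\hat v-v(\theta)\|^2\le4/N$. On the unit ball,
\[
\ip{v(\theta)-v(\theta')}{\theta-\theta'}\ge2\sigma'(1)\kappa\|\theta-\theta'\|^2.
\]
Hence $\|\hat\theta-\theta\|\le\|\hat v-v(\theta)\|/(\sigma'(1)\kappa)$. Theorem~\ref{thm:utility} gives $R^2\le C/(\kappa^2N)+4\delta$, and the last term is absorbed because $\delta\le1/(nm)$ and $\kappa\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
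Let the learner submit the same comparison $N$ times. This is the linear model with $d=1$ and $x=1$, and the estimator above has $R^2\le C/N+4\delta$. Theorem~\ref{thm:lower} then gives $N\le C\min\{nm,n^2m\eps^2\ln^2(e/\eps)\}$.

Now compare the profile with all $p_i=1/2$ to its neighbor with $p_1=(1+\tau)/2$. Both satisfy the hypothesis of Theorem~\ref{thm:utility} with $\beta=0$. Privacy bounds the total variation distance between the two outputs by $\eps/2+\delta$. So $\Ber(1/2)^{\otimes N}$ and $\Ber(1/2+\tau/(4n))^{\otimes N}$ are at distance at most $\eps/2+3\delta\le0.6\eps$. This distance is at least $c\min\{1,\sqrt N\tau/n\}$, and it tends to $1$ as $\sqrt N\tau/n\to\infty$. Hence $N\tau^2\le Cn^2\eps^2$. Combining the bounds proves the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:restricted} and~\ref{thm:lower}}

We begin with two elementary facts.

\begin{fact}\label{fact:dp}
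If laws $Q,Q'$ satisfy the $(\eps,\delta)$-DP inequality in both directions, then every bounded $F$ satisfies
$|\E_QF-\E_{Q'}F|\le2\eps\,\E_{Q'}|F|+2\delta\|F\|_\infty$.
\end{fact}

\begin{proof}
For $F\ge0$, integrating over level sets gives $|\E_QF-\E_{Q'}F|\le(e^\eps-1)\E_{Q'}F+\delta\|F\|_\infty$. Apply this to the positive and negative parts of $F$, and use $e^\eps-1\le2\eps$.
\end{proof}

\begin{fact}\label{fact:poly}
Let $\varphi$ be a real polynomial with $|\varphi|\le M$ on the complex disc $|z|\le2s_0$ and $|\varphi|\le\eta$ on $[-s_0,s_0]$. Then $|\varphi'(0)|\le2\eta k/s_0$, where $k=\lceil\log_2(2+M/\eta)\rceil$.
\end{fact}

\begin{proof}
By Cauchy's estimate, the $j$th coefficient of $\varphi$ is at most $M(2s_0)^{-j}$ in absolute value. So the truncation $\varphi_k$ of $\varphi$ at degree $k$ is bounded by $\eta+M2^{-k}\le2\eta$ on $[-s_0,s_0]$. Bernstein's polynomial inequality gives $|\varphi_k'(0)|\le(k/s_0)\max_{[-s_0,s_0]}|\varphi_k|$.
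\end{proof}

The following setup is common to all four bounds. Let $R>0$ be any upper bound on the error. We may assume $R<1/(8\pi)$, since otherwise there is nothing to prove. Let $\Psi$ be the vector $\hat\theta-\theta$ with each coordinate clipped to $[-2R/\sqrt d,2R/\sqrt d]$, so that $\|\Psi\|\le2R$. Define
\[
Z_i=\sum\big(y-\sigma(\ip\theta x)\big)x,\qquad T_i=\E_\theta\ip\Psi{Z_i},
\]
where the sum runs over the questions $x$ put to annotator $i$ and their answers $y$.

\begin{lemma}\label{lem:corr}
There is a $\theta$ in the unit ball with $\sum_iT_i\ge d/2$. Consequently $R\ge d/(2\sqrt{nm})$.
\end{lemma}

\begin{proof}
We use the integration by parts behind the van Trees inequality and the score attack~\cite{score}. Put $a=d^{-1/2}$, and let $\nu$ be the product density on $[-a,a]^d$ with factors $a^{-1}\cos^2(\pi\theta_j/(2a))$. Then $\E_\nu\|\nabla\ln\nu\|^2=\pi^2d^2$.

Fix the coins, including any random comparisons, and fix the sequence of answers. This fixes $\hat\theta$. The likelihood $f(\theta)$ of the answers satisfies $\nabla\ln f=\sum_iZ_i$. Since $\nu$ vanishes on the boundary of the cube, $\int\operatorname{div}_\theta(\Psi f\nu)\,d\theta=0$. Summing over answers and averaging over coins gives
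\[
\E_\nu\sum_iT_i=\E\,\#\{j:|\hat\theta_j-\theta_j|<2R/\sqrt d\}-\E\ip\Psi{\nabla\ln\nu}\ \ge\ \frac{3d}4-2\pi Rd\ \ge\ \frac d2.
\]
Here we used Markov's inequality for the first term and Cauchy--Schwarz for the second. This proves the first claim.

The vector $\sum_iZ_i$ is a sum of at most $nm$ martingale differences, so $\E\|\sum_iZ_i\|^2\le nm/4$. Hence $\sum_iT_i\le R\sqrt{nm}$, which proves the second claim.
\end{proof}

Fix this $\theta$ and write $p(x)=\sigma(\ip\theta x)$. The lemma gives $d\le\sqrt{nm}$. Since $\delta\le\eps/(nm)$, each of $\delta\sqrt d$, $\delta m$ and $\delta\sqrt{dm}$ is at most $\eps$. It remains to bound $\sum_iT_i$ from above in each setting.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $i$. Let $u\sim\mathcal N(0,I_d)$ and $h_u(x)=\|x\|\operatorname{sign}\ip ux$, so that $\E_u[u\,h_u(x)]=\sqrt{2/\pi}\,x$. For $s\in[-1,1]$, replace annotator $i$ by one with response function
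\[
p(x)+s\,p(x)(1-p(x))h_u(x)\in[0,1].
\]
The likelihood ratio of the whole run, relative to the unperturbed profile, is
\[
\Lambda_{s,u}=\prod\big(1+s(y-p(x))h_u(x)\big),
\]
where the product is over the at most $m$ questions put to $i$. Define the polynomial
\[
\varphi(s)=\E_u\E_\theta\big[\ip\Psi u\Lambda_{s,u}\big].
\]
Under the unperturbed profile, $u$ is independent of the run. Hence $\varphi(0)=0$, $\varphi'(0)=\sqrt{2/\pi}\,T_i$, and $\E\ip\Psi u^2\le4R^2$. Applying Fact~\ref{fact:dp} for each $u$ and averaging gives
\begin{equation}\label{eq:real}
|\varphi(s)|\le4\eps R+4\delta R\sqrt d\le8\eps R\qquad(-1\le s\le1).
\end{equation}

For complex $z$, the squared modulus of each factor of $\Lambda_{z,u}$ has conditional mean at most $1+|z|^2/4$, because $y-p(x)$ is centered. By Cauchy--Schwarz, $|\varphi(z)|\le2R(1+|z|^2/4)^{m/2}$. This is at most $4R$ for $|z|\le2/\sqrt m$. Fact~\ref{fact:poly} with $s_0=1/\sqrt m$ now gives
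\[
T_i\le C\eps\ln(e/\eps)\,R\sqrt m.
\]
Summing over $i$ and applying both claims of Lemma~\ref{lem:corr} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}(a)]
Let $X_i$ be the $m\times d$ matrix of annotator $i$'s comparisons. Resample that annotator's labels, and let $\Psi'$ be the resulting clipped error. Given the comparisons, $Z_i$ is centered and independent of $\Psi'$. So $\E\ip{\Psi'}{Z_i}=0$, and
\[
\E|\ip{\Psi'}{Z_i}|\le\tfrac12\E\|X_i\Psi'\|\le R\,\E\|X_i\|_{\rm op}\le CR\sqrt{m/d}.
\]
The last step uses $m\ge d$ and the bound $\E\|X_i\|_{\rm op}\le C(1+\sqrt{m/d})$ for independent uniform unit rows \cite[Theorem 4.6.1]{vershynin}. Since $|\ip\Psi{Z_i}|\le2Rm$, Fact~\ref{fact:dp} gives
\[
T_i\le C\eps R\sqrt{m/d}+4\delta Rm\le C'\eps R\sqrt{m/d}.
\]
Lemma~\ref{lem:corr} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}(b)]
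Use the polynomial $\varphi$ from the proof of Theorem~\ref{thm:lower}, which still satisfies \eqref{eq:real}. Independence of the questions lets us bound it on a larger disc. Let $u'$ be an independent copy of $u$, and put
\[
g(u,u')=\E_x\big[p(x)(1-p(x))h_u(x)h_{u'}(x)\big]\in[-1/4,1/4].
\]
Then $\E_\theta[\Lambda_{z,u}\overline{\Lambda_{z,u'}}]=(1+|z|^2g(u,u'))^m$. For $|z|\le2$, two applications of Cauchy--Schwarz give
\[
|\varphi(z)|^2\le4R^2\,\E_\theta\big\|\E_u[u\Lambda_{z,u}]\big\|^2
=4R^2\,\E\big[\ip u{u'}(1+|z|^2g)^m\big]
\le4R^2\sqrt d\,\big(\E e^{2m|z|^2g}\big)^{1/2}.
\]

For fixed $u$, the function $g$ is an odd function of the direction of $u'$. It is $1/(2\pi)$-Lipschitz in geodesic distance, because a random hyperplane separates two directions with probability equal to their angle divided by $\pi$. Concentration of Lipschitz functions on the sphere \cite[Theorem 5.1.4]{vershynin} gives $\E e^{tg}\le e^{Ct^2/d}$ for all real $t$.

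Take $s_0=d^{1/4}/\sqrt m\le1$. Then $|\varphi(z)|\le CRd^{1/4}$ for $|z|\le2s_0$, and Fact~\ref{fact:poly} yields
\[
T_i\le C\eps\ln(ed/\eps)\,R\sqrt m\,d^{-1/4}.
\]
Lemma~\ref{lem:corr} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}(c)]
In the BTL model, the array entries $y_{ijk}$ are independent $\Ber(\sigma(\theta_j))$ variables. Let $k_0=\min\{m,\lfloor m/(\eps\sqrt d)\rfloor\}$. Split $Z_i=Z_i^{\le}+Z_i^{>}$ according to whether the entry read has $k\le k_0$ or $k>k_0$.

Let $A_i\in\mathbb R^d$ have coordinates $\sum_{k\le k_0}(y_{ijk}-\sigma(\theta_j))$, where the sum includes unread entries. Unread entries are centered given the run, so $\E\ip\Psi{Z_i^{\le}}=\E\ip\Psi{A_i}$. The vector $A_i$ depends only on array $i$. It is centered, has covariance at most $(k_0/4)I$, and has norm at most $k_0\sqrt d$. Resampling the array and applying Fact~\ref{fact:dp} gives
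\[
\E\ip\Psi{A_i}\le2\eps R\sqrt{k_0}+4\delta Rk_0\sqrt d\le6\eps R\sqrt{k_0}\le6R\sqrt{m\eps}\,d^{-1/4}.
\]

If $k_0=m$, then $\sum_iZ_i^>=0$. Otherwise this vector has at most $nm/(k_0+1)$ nonzero coordinates, since each requires more than $k_0$ questions. Its expected squared norm is at most $nm/4$. Using $\|\Psi\|_\infty\le2R/\sqrt d$ and $k_0+1\ge m/(\eps\sqrt d)$,
\[
\E\Big\langle\Psi,\sum_iZ_i^>\Big\rangle\le\frac{2R}{\sqrt d}\sqrt{\frac{nm}{k_0+1}}\cdot\frac{\sqrt{nm}}2\le nR\sqrt{m\eps}\,d^{-1/4}.
\]
By Lemma~\ref{lem:corr}, $d/2\le7nR\sqrt{m\eps}\,d^{-1/4}$, which is the claim.
\end{proof}

\end{document}
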